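# A Fourth-Moment Proof of Convergence for Randomized Incremental Least Squares Over Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the convergence theorem of You, Song and Qiu for randomized incremental least squares (LS). Suppose that the sensors are activated independently and uniformly, that their observation matrices make $\sum_j H_j^TH_j$ positive definite, and that the constant step size satisfies $0<\alpha<2/\max_j\|H_j\|^2$. It is shown that the error of each sensor, relative to the centralized LS estimate, has fourth moment $O(t^{-2})$. Almost sure convergence and convergence in mean both follow at once from this bound. The proof rests on one explicit martingale and uses no ergodic theory, law of large numbers or martingale convergence theorem.

**Keywords:** Distributed estimation, least squares, incremental algorithm, temporal average, martingale.

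## 1. INTRODUCTION

Incremental methods let a sensor network solve an estimation problem by passing a single vector from node to node. With a constant step size and inconsistent measurements, this vector generally keeps oscillating. You et al. [2014] proposed that each sensor average the vectors it receives. Their main result (Theorem 4 there) states that, under independent uniform activation, a positive definite $\sum_jH_j^TH_j$ and a small enough step size, each local average converges to the LS estimate almost surely and in mean.

Their proof is ergodic. It bounds a Lyapunov exponent, applies the theorems of Furstenberg and Kesten [1960] and Diaconis and Freedman [1999] to build a stationary copy of the iterates, applies Birkhoff's theorem to that copy, and couples it to the true iterates. Convergence in mean then takes a separate uniform integrability argument. The closest related result is Corollary 1 of Ravazzi et al. [2013], which gives almost sure convergence of randomly sampled averages of general affine recursions, again by way of an invariant distribution.

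The average of *all* the iterates is a classical object in stochastic approximation [Polyak and Juditsky 1992, Györfi and Walk 1996]. Mean-square rates under constant step sizes appear in Bach and Moulines [2013], Lakshminarayanan and Szepesvári [2018] and Epperly et al. [2024]. The error of this average is a martingale plus a telescoping term, an identity used for example by Mou et al. [2020] and Durmus et al. [2022]. A sensor, however, averages only a random subsample, which is selected by the same variables that drive the iterates, and it divides by a random count.

This note adapts the martingale identity to the subsample. The accumulated error of a sensor, plus a fixed matrix times the circulating vector, is itself a martingale. Its fourth moment is no harder to bound than its second, and the resulting error bound is summable in time, so one estimate proves both assertions.

The individual devices are classical:

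- The one-step contraction follows the analysis of the randomized Kaczmarz method [Strohmer and Vershynin 2009, Needell 2010].
- Correcting a sum by a telescoping term to obtain a martingale goes back to Gordin [1969].
- Deriving a strong law from fourth moments is Cantelli's method [Billingsley 1995, Section 6].
- Lemma 7 is an elementary substitute for the inequality of Burkholder [1973], and (12) is a bound in the style of Chernoff [1952].

The contribution is the short proof obtained by combining them. None of the cited results is assumed.

Section 2 sets up the problem, and Section 3 recalls the algorithm and bounds its iterates. Section 4 proves the theorem, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Sensor $j\in\mathcal V:=\{1,\dots,N\}$ holds a matrix $H_j\in\mathbb R^{m\times n}$ and a measurement $y_j=H_j\theta+v_j$. These data are fixed, and all expectations refer to the activation of the sensors. Write

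$$Q_j=H_j^TH_j,\qquad \mathcal H=\frac1N\sum_{j=1}^N Q_j,\qquad \mathcal Y=\frac1N\sum_{j=1}^N H_j^Ty_j .$$

Throughout, $\mathcal H$ is positive definite, so the LS estimate is $\widehat\theta^*=\mathcal H^{-1}\mathcal Y$. Equivalently, the vectors $b_j:=H_j^T(y_j-H_j\widehat\theta^*)$ satisfy

$$\frac1N\sum_{j=1}^N b_j=0. \tag{1}$$

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|Z\|_4:=(\mathbb E\|Z\|^4)^{1/4}$ for a random vector $Z$. Set

$$\lambda=\lambda_{\min}(\mathcal H),\qquad L=\max_j\|H_j\|^2,\qquad \beta=\max_j\|b_j\|,$$

so that $0<\lambda\le L$.

## 3. RANDOMIZED INCREMENTAL LS

The algorithm of You et al. [2014] runs as follows. At time $t\ge0$, the active sensor $s(t)$ updates the diffusion vector by

$$\widehat\theta_0(t+1)=\widehat\theta_0(t)+\alpha H_{s(t)}^T\big(y_{s(t)}-H_{s(t)}\widehat\theta_0(t)\big),\qquad \widehat\theta_0(0)=0. \tag{2}$$

Let $\xi_i(t)$ be the indicator of $\{s(t)=i\}$. Sensor $i$ keeps a count and an average of the vectors it has received,

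$$m_i(t)=\sum_{k=0}^{t-1}\xi_i(k),\qquad \widehat\theta_i(t)=\frac1{m_i(t)}\sum_{k=0}^{t-1}\xi_i(k)\widehat\theta_0(k), \tag{3}$$

with $\widehat\theta_i(t)=0$ while $m_i(t)=0$. This is the closed form of recursions (6)–(7) of that paper.

**Assumption 1.** The variables $s(0),s(1),\dots$ are independent and uniformly distributed on $\mathcal V$.

Put $p=1/N$, $A_j=I-\alpha Q_j$ and $x(t)=\widehat\theta_0(t)-\widehat\theta^*$. Then (2) becomes

$$x(t+1)=A_{s(t)}x(t)+\alpha b_{s(t)},\qquad x(0)=-\widehat\theta^*. \tag{4}$$

Let $\mathcal F_t$ be the $\sigma$-field generated by $s(0),\dots,s(t-1)$. The vector $x(t)$ is $\mathcal F_t$-measurable, whereas $s(t)$ is independent of $\mathcal F_t$. Since $\mathcal F_t$ is finite, every moment at a fixed time is finite.

**Lemma 2.** Let $\mathcal H$ be positive definite and $0<\alpha<2/L$. Under Assumption 1, there is a constant $K$ such that, for all $t\ge0$,

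$$\|x(t)\|\le K(t+1)\ \text{ on every sample path},\qquad \|x(t)\|_4\le K. \tag{5}$$

**Proof.** Let $\gamma=\alpha(2-\alpha L)\in(0,1/L]$. From $Q_j^2\preceq LQ_j$ we get $A_j^2\preceq I-\gamma Q_j$. Hence $\|A_j\|\le1$ and, for every fixed $u\in\mathbb R^n$,

$$\mathbb E\|A_{s(t)}u\|^4\le\|u\|^2\,\mathbb E\|A_{s(t)}u\|^2\le(1-\gamma\lambda)\|u\|^4 .$$

Put $\rho=(1-\gamma\lambda)^{1/4}\in[0,1)$. As $s(t)$ is independent of $x(t)$, the triangle inequality in (4) gives

$$\|x(t+1)\|\le\|x(t)\|+\alpha\beta,\qquad \|x(t+1)\|_4\le\rho\|x(t)\|_4+\alpha\beta .$$

Both bounds follow by induction with $K=\|\widehat\theta^*\|+\alpha\beta/(1-\rho)$. ■

**Remark 3.** You et al. [2014] state their assumption only as "i.i.d.", but their proofs use the uniform law, for instance in their equations (4) and (18). Uniformity cannot be dropped. If sensor $j$ is activated with probability $p_j>0$, the proof given here applies unchanged with $p=p_i$ and with weights $p_j$ in place of $1/N$ in $\mathcal H$, $\mathcal Y$ and (1). The limit is then the weighted LS estimate. For $N=2$ and $H_1=H_2=1$, it equals $p_1y_1+p_2y_2$, which in general differs from $(y_1+y_2)/2$.

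## 4. CONVERGENCE ANALYSIS

The following statement contains Theorem 4 of You et al. [2014], with the explicit threshold $\alpha^*=2/L$.

**Theorem 4.** Let $\sum_{j=1}^N H_j^TH_j$ be positive definite and $0<\alpha<2/L$. Under Assumption 1, there is a constant $C$, depending only on the data and $\alpha$, such that

$$\mathbb E\|\widehat\theta_i(t)-\widehat\theta^*\|^4\le \frac{C}{t^2}\qquad\text{for all } i\in\mathcal V,\ t\ge1. \tag{6}$$

Consequently, for every $i\in\mathcal V$,

(a) $\widehat\theta_i(t)\to\widehat\theta^*$ almost surely;

(b) $\mathbb E[\widehat\theta_i(t)]\to\widehat\theta^*$.

**Remark 5.** The original theorem asserts (a) and (b) for step sizes below an unspecified threshold, and it gives no rate. The bound (6) also yields a mean-square error of order $O(1/t)$.

**Example 6.** No larger threshold depending only on $L$ is possible. Take $N=m=n=1$, $H_1=\sqrt L$ and $y_1\ne0$. Then $x(t)=(1-\alpha L)^tx(0)$ with $x(0)\neq0$, and

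$$\widehat\theta_1(t)-\widehat\theta^*=\frac{1-(1-\alpha L)^t}{\alpha Lt}\,x(0),$$

which is unbounded if $\alpha>2/L$.

Two lemmas prepare the proof. The first is a fourth-moment version of the Pythagorean identity.

**Lemma 7.** If $U$ and $V$ are bounded random vectors with $\mathbb E[V\mid U]=0$, then

$$\|U+V\|_4^2\le\|U\|_4^2+5\|V\|_4^2 .$$

**Proof.** Write $\|U+V\|^2=\|U\|^2+w$ with $w=2U^TV+\|V\|^2$. Since $w^2\le8\|U\|^2\|V\|^2+2\|V\|^4$, squaring gives

$$\|U+V\|^4\le\|U\|^4+4\|U\|^2U^TV+10\|U\|^2\|V\|^2+2\|V\|^4 .$$

The second term on the right has mean zero. By the Cauchy–Schwarz inequality, the remaining terms have total mean at most

$$\|U\|_4^4+10\|U\|_4^2\|V\|_4^2+2\|V\|_4^4\le\big(\|U\|_4^2+5\|V\|_4^2\big)^2. \qquad ■$$

Now fix a sensor $i$. By (3), its accumulated error is

$$S(t):=\sum_{k=0}^{t-1}\xi_i(k)x(k)=m_i(t)\big(\widehat\theta_i(t)-\widehat\theta^*\big). \tag{7}$$

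In one step, $S$ has conditional drift $p\,x(t)$ and $x$ has conditional drift $-\alpha\mathcal Hx(t)$. Both drifts are linear in $x(t)$, so a fixed combination of $S$ and $x$ has no drift.

**Lemma 8.** Under the hypotheses of Theorem 4, there is a constant $D$, independent of $i$, such that $\|S(t)\|_4\le4D\sqrt t$ for all $t\ge1$.

**Proof.** Let $G=p(\alpha\mathcal H)^{-1}$ and

$$M(t)=S(t)+G\big(x(t)-x(0)\big). \tag{8}$$

Then $M(t)$ is $\mathcal F_t$-measurable, $M(0)=0$, and the increments of $M$ are

$$d(t):=M(t+1)-M(t)=\xi_i(t)x(t)+G\big(x(t+1)-x(t)\big).$$

By (1), (4) and the independence of $s(t)$ from $\mathcal F_t$,

$$\mathbb E[d(t)\mid\mathcal F_t]=p\,x(t)-G\,\alpha\mathcal H\,x(t)=0. \tag{9}$$

By (5), $\|d(t)\|_4\le D:=(1+2\|G\|)K$. Lemma 7 with $U=M(t)$ and $V=d(t)$ therefore gives $\|M(t+1)\|_4^2\le\|M(t)\|_4^2+5D^2$, and so $\|M(t)\|_4\le D\sqrt{5t}$. Returning to (8),

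$$\|S(t)\|_4\le D\sqrt{5t}+2\|G\|K\le4D\sqrt t. \qquad ■$$

**Proof of Theorem 4:**

Let $t\ge1$ and $\varepsilon(t)=\widehat\theta_i(t)-\widehat\theta^*$. This vector is an average of some of $x(0),\dots,x(t-1)$, or it equals $x(0)$ if $m_i(t)=0$. Thus (5) gives

$$\|\varepsilon(t)\|\le Kt. \tag{10}$$

Let $B(t)$ be the event $\{m_i(t)<pt/2\}$. Using (7) outside $B(t)$ and (10) on it,

$$\|\varepsilon(t)\|\le\frac{2}{pt}\|S(t)\|+Kt\,\mathbf 1_{B(t)} . \tag{11}$$

Since $m_i(t)$ is a sum of $t$ independent Bernoulli($p$) variables, Markov's inequality gives

$$\mathbb P\{B(t)\}\le2^{pt/2}\,\mathbb E\big[2^{-m_i(t)}\big]=2^{pt/2}(1-p/2)^t\le(2/e)^{pt/2}. \tag{12}$$

Taking the norm $\|\cdot\|_4$ in (11) and applying Lemma 8 and (12), we obtain

$$\|\varepsilon(t)\|_4\le\frac{8D}{p\sqrt t}+Kt\,(2/e)^{pt/8}.$$

The last term decays exponentially because $2<e$. This proves (6).

(a) By (6), the nonnegative series $\sum_{t\ge1}\|\varepsilon(t)\|^4$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.

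(b) By Jensen's inequality and (6), $\|\mathbb E[\varepsilon(t)]\|\le\|\varepsilon(t)\|_4\to0$. ■

## 5. CONCLUSION

Under independent uniform activation, a positive definite $\sum_jH_j^TH_j$ and a step size $0<\alpha<2/L$, both convergence assertions for randomized incremental LS follow from the single estimate (6). Its proof needs only the one-step contraction of Lemma 2, the martingale (8) and the binomial bound (12). The cancellation (9) relies on independent activation, so the argument does not cover a diffusion vector that moves by a random walk among neighboring sensors.
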